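# A Short Regret Analysis for Contextual Combinatorial Bandits with Probabilistically Triggered Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Liu et al. (2023). Under the triggering probability and variance modulated (TPVM) condition, their algorithm VAC²-UCB has regret $\tilde O(d\sqrt T)$ in dimension $d$ over $T$ rounds, with the batch size $K$ and the least triggering probability $p_{\min}$ confined to lower-order terms. The proof rests on two observations. First, the algorithm's optimistic variance is a local sub-Gaussian variance proxy, so one integral replaces Bernstein's inequality and the covering argument. Second, applying the TPVM condition at a slightly perturbed copy of the true mean merges the two cases of the theorem. As a by-product, both of the original bounds hold for every exponent $\lambda\ge1$. We also make explicit two restrictions used in the original proof, and show that neither can simply be omitted.

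## 1 Introduction

In a multi-armed bandit (Robbins, 1952), a learner repeatedly chooses among options with unknown rewards. In a combinatorial bandit (Gai et al., 2012), each action involves several base arms. Its reward may be a nonlinear function of their outcomes, and the set of arms that it triggers, and hence reveals, may be random (Chen et al., 2016).

Liu et al. (2023) combined such triggering with arm means that are linear in time-varying features, and called the model C²MAB-T. Their main theorem (Theorem 3) assumes a monotone reward that is TPVM smooth with coefficients $(B_v,B_1,\lambda)$, and triggering probabilities that are smooth with coefficient $B_p$. It bounds the regret of VAC²-UCB by

$$O\Big(B_vd\sqrt T\log T+B_vB_p\sqrt K\,(d\log T)^2/\sqrt{p_{\min}}\Big)\quad\text{if }\lambda\ge2,\tag{1}$$

$$O\Big(B_vd\sqrt T\log T+B_v\sqrt{B_p}\,(KT)^{1/4}(d\log T)^{3/2}/\sqrt{p_{\min}}\Big)\quad\text{if }\lambda\ge1.\tag{2}$$

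Most of their proof goes into a confidence bound, which takes a Bernstein inequality with random range and variance, a covering argument, and seven auxiliary lemmas. Two separate calculations then give (1) and (2).

**Table 1.** Lower-order terms, divided by $B_v$. Here $D=d\log T$, $d,K\le T$, and the regularizer is $\gamma=O(D)$. The leading term is always $O(B_vD\sqrt T)$.

| Result | $\lambda$ | $\gamma$ | Lower-order term |
|---|---|---|---|
| Liu et al. (2023) | $\ge2$ | $\ge4K$ | $B_p\sqrt K\,D^2/\sqrt{p_{\min}}$ |
| Liu et al. (2023) | $\ge1$ | $\ge4K$ | $\sqrt{B_p}\,(KT)^{1/4}D^{3/2}/\sqrt{p_{\min}}$ |
| Theorem 1 | $\ge1$ | $\ge4K$ | $\sqrt{B_p}\,\min\{D\sqrt{KT},\,D^2/\sqrt{p_{\min}}\}$ |
| Theorem 1 | $\ge1$ | $\ge1$ | $D^{3/2}\sqrt{(D+K)/p_{\min}}$ |
| Appendix B | $\ge2$ | $\ge1$ | $\sqrt K\,D^2$ |

**Contributions.** We prove both bounds for the same algorithm with the same confidence radius (Table 1). Beyond elementary facts, we quote only Ville's inequality.

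First, we shorten the confidence bound. The algorithm weights each observation by the inverse of the largest Bernoulli variance on a confidence interval. A moderate exponential tilt keeps the mean inside that interval, so the usual proof of Hoeffding's lemma works with this variance in place of $1/4$. The admissible tilts form a shrinking ellipsoid, and we integrate over it.

Second, we shorten the regret calculation. We apply the TPVM condition at the mean vector obtained by replacing each outcome, with a suitable probability, by a fair coin. Its variances are comparable to the optimistic ones, and its distance from the true mean is of second order. One calculation then covers all $\lambda\ge1$.

Third, we clarify the scope of the theorem. The original proof treats the outcomes within a round as martingale differences, and it needs $4K\le\gamma=O(d\log T)$. Neither restriction appears in the statement. We state the first in the model and relax the second in Corollary 1. Appendix C shows that the theorem is false if either is dropped outright.

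**Related Work.** Linear features were brought to combinatorial bandits by Qin et al. (2014), and to cascading bandits by Li et al. (2016). Wang and Chen (2017) introduced smoothness modulated by triggering probabilities, and Liu et al. (2022) added the variance. Liu et al. (2024) obtain $\tilde O(d\sqrt T)$ regret in a logistic model, with a different algorithm and lower-order term. We know of no proof of (1) and (2) other than the original. From it we keep the reduction by optimism, the use of an intermediate mean vector, the triggering probability equivalence (TPE), and the standard log-determinant potential.

For concentration, the optimistic weights and the covering proof go back to Lattimore et al. (2015). Our Lemma 1 reworks Lemmas 3, 9 and 11 of Liu et al. (2023). Our integral is an instance of the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). Faury et al. (2020) truncate the mixture to a fixed ball, while Lee et al. (2024) and Ziemann (2025) compare volumes as we do.

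The Bernstein bounds of Faury et al. (2020), Ziemann (2025) and Janz (2026) require increments bounded in a fixed norm, whereas here they are small only in the current Gram norm. Zhou and Gu (2022) allow that, but with a radius larger by a factor $\sqrt{\log T}$. Our Lemma 3 is a counterpart of the local Pinsker inequality of Garivier et al. (2019). The resampling coupling in Section 3.1 is standard for decision trees (cf. O'Donnell et al., 2005).

## 2 Problem Setting

Write $[m]=\{1,\dots,m\}$, $\|x\|_G=\sqrt{x^\top Gx}$ and $V(x)=x(1-x)$.

There are $m$ base arms, a set $\mathcal S$ of actions, and an unknown $\theta^*\in\mathbb R^d$ with $\|\theta^*\|_2\le1$. In round $t$, the learner sees features $\phi_t(i)\in\mathbb R^d$ with $\|\phi_t(i)\|_2\le1$ and chooses $S_t\in\mathcal S$. Let $\mathbb E_t$ denote expectation given everything up to and including this choice. Under $\mathbb E_t$, the outcomes $X_{t,i}$ are independent Bernoulli variables with means $\mu_{t,i}=\langle\theta^*,\phi_t(i)\rangle$.

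The action triggers a set $\tau_t\subseteq[m]$, whose outcomes are revealed. Triggering is *sequential*: arms are revealed one at a time, and the next arm, or the decision to stop, is determined by $S_t$, the outcomes already revealed in the round, and an independent random seed.

The reward is a nonnegative function of $(S_t,X_t,\tau_t)$ with mean $r(S_t;\mu_t)$. Given $\mu$, an $(\alpha,\beta)$-approximation oracle returns an action $S$ that satisfies $r(S;\mu)\ge\alpha\max_{S'}r(S';\mu)$ with probability at least $\beta$. With $S_t^*$ a maximizer of $r(\cdot\,;\mu_t)$, the regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\alpha\beta\,r(S_t^*;\mu_t)-r(S_t;\mu_t)\big).$$

**Remark 1 (The triggering model).** Liu et al. (2023) state only that $\mathbb E[X_i\mid i\in\tau]=\mu_i$. The proof of their Lemma 7, however, applies a martingale inequality to the triggered outcomes one by one. This requires each outcome to have mean $\mu_{t,i}$ given those revealed before it. Sequential triggering guarantees that property and holds in all their applications. The property itself is all we use to recover their theorem in Corollary 1(i). The weaker assumption they state does not suffice (Example 1).

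### 2.1 Key Quantities and Conditions

Let $p_i^{\mu,S}$ be the probability that action $S$ triggers arm $i$ under the mean vector $\mu$. Let $\tilde S$ be the set of arms that $S$ can trigger, and let $K=\max_S|\tilde S|$. As in Liu et al. (2023), $p_i^{\mu_t,S}\ge p_{\min}$ for all $t$, $S$ and $i\in\tilde S$. The following conditions are required for every action $S$.

**Condition 1 (Monotonicity).** If $\mu\le\mu'$ coordinatewise in $[0,1]^m$, then $r(S;\mu)\le r(S;\mu')$.

**Condition 2 (TPVM smoothness; Liu et al., 2022).** If $\mu,\mu'\in(0,1)^m$ and $\mu'=\mu+\zeta+\eta$ with $\zeta,\eta\in[-1,1]^m$, then

$$|r(S;\mu')-r(S;\mu)|\le B_v\sqrt{\sum_i(p_i^{\mu,S})^\lambda\frac{\zeta_i^2}{V(\mu_i)}}+B_1\sum_ip_i^{\mu,S}|\eta_i|.$$

**Condition 3 (Smooth triggering probabilities; Liu et al., 2023).** For all $\mu,\mu'\in[0,1]^m$ and $i\in[m]$,

$$|p_i^{\mu',S}-p_i^{\mu,S}|\le B_p\sum_jp_j^{\mu,S}|\mu_j'-\mu_j|.$$

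We use Condition 2 only with $\eta=0$. Since $r$ and the $p_i$ are polynomials in the means, it extends by continuity to $\mu'\in[0,1]^m$.

## 3 Algorithm and Regret Analysis under the TPVM Condition

> **Algorithm 1: VAC²-UCB** (Liu et al., 2023)
>
> Set $G_1=\gamma I$ and $b_1=0$. For $t=1,\dots,T$:
>
> 1. Compute $\hat\theta_t=G_t^{-1}b_t$ and $h_{t,i}=\rho\|\phi_t(i)\|_{G_t^{-1}}$.
> 2. Let $\underline\mu_{t,i}$ and $\bar\mu_{t,i}$ be $\langle\hat\theta_t,\phi_t(i)\rangle\mp2h_{t,i}$, clipped to $[0,1]$.
> 3. Let $\bar V_{t,i}$ be the maximum of $V$ on $[\underline\mu_{t,i},\bar\mu_{t,i}]$.
> 4. Play $S_t=\mathrm{ORACLE}(\bar\mu_t)$ and observe $(X_{t,i})_{i\in\tau_t}$.
> 5. Set $G_{t+1}=G_t+\sum_{i\in\tau_t}\phi_t(i)\phi_t(i)^\top/\bar V_{t,i}$ and $b_{t+1}=b_t+\sum_{i\in\tau_t}\phi_t(i)X_{t,i}/\bar V_{t,i}$.

Observations with $\bar V_{t,i}=0$ are discarded. An arm with zero feature vector has $\mu_{t,i}=\bar\mu_{t,i}=0$ and contributes zero to the sums below (in Condition 2, by continuity), so we ignore such arms.

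Throughout, we assume

$$\gamma\ge1,\qquad\rho\ge\sqrt\gamma+4\sqrt L,\qquad\text{where }L=d\log(1+2KT).\tag{3}$$

The original radius is $\rho=1+\sqrt\gamma+4\sqrt{\log(6T^2N\log(3T^2N))}$ with $N=(4d^2K^4T^4)^d$. It satisfies (3) because $N\ge e^L$.

Let $w_{t,i}=\bar\mu_{t,i}-\underline\mu_{t,i}$. Let $\mathcal N_t$ be the event that $\|\hat\theta_n-\theta^*\|_{G_n}\le\rho$ for all $1\le n\le t$. These events decrease, and $\mathcal N_t$ is determined before round $t$.

**Lemma 1.** *For all $t\le T$ and $i\in[m]$:*

- *(a) $w_{t,i}\le\min\{1,4h_{t,i}\}$ and $\bar V_{t,i}\ge w_{t,i}/4$.*
- *(b) On $\mathcal N_t$, the interval $[\underline\mu_{t,i},\bar\mu_{t,i}]$ contains every $x\in[0,1]$ with $|x-\mu_{t,i}|\le h_{t,i}$.*
- *(c) On $\mathcal N_t$, $\det G_{t+1}\le\gamma^de^{2L}$.*

**Lemma 2.** $\Pr[\mathcal N_T]\ge1-1/T$.

Both lemmas are proved in Appendix A.

### 3.1 Results and Analysis

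**Theorem 1.** *Assume (3) and Conditions 1 and 2 with $\lambda\ge1$. Then Algorithm 1 satisfies*

$$\mathrm{Reg}(T)\le96B_v\rho\left(\sqrt{TL}+\sqrt B\,\min\Big\{\sqrt{KTL},\ L\sqrt{\tfrac{4\rho^2+K}{p_{\min}}}\Big\}\right)+4B_v\sqrt K$$

*with $B=1$. If Condition 3 holds and $K\le4\rho^2$ (for example, if $\gamma\ge4K$), the bound also holds with $B=B_p$.*

Substituting the original radius gives the following; see Appendix B.

**Corollary 1 (Theorem 3 of Liu et al., 2023).** *Assume Conditions 1–3 with $\lambda\ge1$. Let $T\ge\max\{2,d,K\}$ and $1\le\gamma=O(d\log T)$, and use the original radius. Then the regret obeys both bounds (1) and (2) in each of these cases:*

- *(i) $\gamma\ge4K$;*
- *(ii) $B_p\ge1$;*
- *(iii) $\lambda\ge2$ and $T\ge K(d\log T)^2$.*

**Discussion.** Case (i) is the range of the original proof, whose Lemma 6 needs $\gamma\ge4K$ and whose final step absorbs $\sqrt\gamma$ into $\sqrt{d\log T}$. It covers every fixed instance as $T\to\infty$, but is uniform in $K$ only for $K=O(d\log T)$. Cases (ii) and (iii) allow $\gamma=1$ and much larger $K$. Outside the three cases, both bounds can fail (Examples 2 and 3).

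**Analysis.** We prove Theorem 1 in four steps.

*Step 1: optimism.* Put $\Delta_t=r(S_t;\bar\mu_t)-r(S_t;\mu_t)$. Since rewards are nonnegative, the oracle guarantee gives $\mathbb E\,r(S_t;\bar\mu_t)\ge\alpha\beta\,\mathbb E\,r(S_t^*;\bar\mu_t)$. Hence

$$\mathrm{Reg}(T)\le\mathbb E\sum_t\Big(\Delta_t+\alpha\beta\big[r(S_t^*;\mu_t)-r(S_t^*;\bar\mu_t)\big]\Big).$$

On $\mathcal N_t$, the bracket is nonpositive by Lemma 1(b) and Condition 1. In any case, both $\Delta_t$ and the bracket are at most $2B_v\sqrt K$, by Condition 2 applied at $(\frac12,\dots,\frac12)$. Lemma 2 therefore gives

$$\mathrm{Reg}(T)\le\mathbb E\sum_t\mathbb I\{\mathcal N_t\}\Delta_t+4B_v\sqrt K.\tag{4}$$

*Step 2: the perturbed mean.* Fix a round in which $\mathcal N_t$ holds, and drop $t$ and $S_t$ from the notation. Define

$$s_i=\frac{w_i^2}{4\bar V_i},\qquad\nu_i=(1-s_i)\mu_i+\frac{s_i}2.$$

By Lemma 1, $0<s_i\le w_i\le1$. Thus $\nu_i\in(0,1)$, $|\mu_i-\nu_i|\le w_i/2$ and $|\bar\mu_i-\nu_i|\le3w_i/2$.

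Since $V$ is concave, $V(\nu_i)\ge\max\{V(\mu_i),s_i/4\}$. Since it is $1$-Lipschitz,

$$\bar V_i\le V(\mu_i)+w_i=V(\mu_i)+2\sqrt{s_i\bar V_i}\le V(\mu_i)+\bar V_i/2+2s_i.$$

Together these give $\bar V_i\le18V(\nu_i)$, that is, $w_i^2/V(\nu_i)\le72s_i$. Applying Condition 2 at $\nu$, once towards $\bar\mu$ and once towards $\mu$, yields

$$\Delta\le2B_v\sqrt{72\sum_{i\in\tilde S}(p_i^\nu)^\lambda s_i}.\tag{5}$$

*Step 3: back to the true triggering probabilities.* Put

$$u=\sum_{i\in\tau}s_i,\qquad A=\sum_{i\in\tilde S}s_i,\qquad c=4\rho^2,\qquad g=\mathbb E_t\frac u{c+u}.$$

Then $u\le A\le K$, and $\sum_ip_i^\mu s_i=\mathbb E_tu$ by linearity (this is TPE). Consequently,

$$p_{\min}A\le\mathbb E_tu\le(c+A)g.\tag{6}$$

Let $\varepsilon=\max_i|p_i^\nu-p_i^\mu|$. We claim that

$$\sum_{i\in\tilde S}(p_i^\nu)^\lambda s_i\overset{(a)}\le\mathbb E_tu+\varepsilon A\overset{(b)}\le2cg\,(1+BA).\tag{7}$$

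Here (a) uses only $\lambda\ge1$. For (b) with $B=B_p$, Condition 3 gives $\varepsilon\le B_p\mathbb E_tu$, and (6) with $K\le c$ gives $\mathbb E_tu\le2cg$.

For (b) with $B=1$, mark each arm $i$ independently with probability $s_i$, and replace the marked outcomes by fair coins. The new outcomes have mean $\nu$. Run the triggering process on the old and new outcomes with the same seed. The runs agree unless $\tau$ contains a marked arm, so

$$\varepsilon\le\mathbb E_t\min\{1,u\}\le(c+1)g.$$

Now (b) follows from (6) and $c\ge2$.

Combining (5), (6) and (7), we obtain

$$\Delta\le48B_v\rho\big(\sqrt g+\sqrt{BgA}\big),\qquad A\le\min\Big\{K,\ \frac{(c+K)g}{p_{\min}}\Big\}.\tag{8}$$

*Step 4: summing over rounds.* On $\mathcal N_t$,

$$\frac{u_t}{c+u_t}\le\log\Big(1+\frac{u_t}c\Big)\overset{(a)}\le\log\Big(1+\sum_{i\in\tau_t}\frac{\|\phi_t(i)\|_{G_t^{-1}}^2}{\bar V_{t,i}}\Big)\overset{(b)}\le\log\frac{\det G_{t+1}}{\det G_t},$$

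where (a) uses $w_{t,i}\le4h_{t,i}$, and (b) uses $1+\operatorname{tr}H\le\det(I+H)$ for $H\succeq0$. The sum over the rounds in which $\mathcal N_t$ holds telescopes, and is at most $2L$ by Lemma 1(c). Taking expectations and then using Cauchy–Schwarz,

$$\mathbb E\sum_t\mathbb I\{\mathcal N_t\}\,g_t\le2L,\qquad\mathbb E\sum_t\mathbb I\{\mathcal N_t\}\sqrt{g_t}\le\sqrt{2TL}.$$

Inserting (8) into (4), with either bound on $A$, proves Theorem 1. ∎

## 4 Applications

Liu et al. (2023) apply their theorem to cascading bandits and to multi-layered network exploration. Both have sequential triggering. A cascade is read in order until its stopping outcome occurs, and a node weight is revealed after a visit to that node has been observed. Theorem 1 with $B=1$ therefore applies with no need to verify Condition 3. Since they use $B_p=1$ in these applications, Corollary 1(ii) recovers their bounds for every $K\le T$.

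## 5 Conclusion

The regret bound of VAC²-UCB follows from a local form of Hoeffding's lemma, one integral, and one choice of intermediate mean. For $\lambda\ge2$, Appendix B also removes $p_{\min}$ from the bound. We have not determined the best possible lower-order term.

## Appendix

Appendix A proves the two lemmas, and Appendix B derives the corollary. Appendix C contains the counterexamples, which the proof does not use.

## A Proofs of the Lemmas (Section 3)

### A.1 Proof of Lemma 1

(a) The first bound is immediate. The midpoint of a subinterval of $[0,1]$ of length $w$ lies in $[w/2,1-w/2]$, where $V\ge w/4$.

(b) On $\mathcal N_t$, Cauchy–Schwarz gives $|\langle\hat\theta_t,\phi_t(i)\rangle-\mu_{t,i}|\le h_{t,i}$, and the unclipped interval has radius $2h_{t,i}$.

(c) Let $\Lambda_n\ge1$ be the largest eigenvalue of $G_n$. For $n\le t$, parts (a) and (b) give

$$4\bar V_{n,i}\ge w_{n,i}\ge\min\{1,h_{n,i}\}\ge\|\phi_n(i)\|_2/\sqrt{\Lambda_n}.$$

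Hence $\Lambda_{n+1}\le\Lambda_n+4K\sqrt{\Lambda_n}\le(\sqrt{\Lambda_n}+2K)^2$. It follows that $\Lambda_{t+1}\le\gamma(1+2KT)^2$, and $\det G_{t+1}\le\Lambda_{t+1}^d\le\gamma^de^{2L}$. ∎

### A.2 Proof of Lemma 2

**Lemma 3 (Local Hoeffding lemma).** *Let $X\in[0,1]$ have mean $\mu$, let $a\in\mathbb R$, and let $\bar V>0$. Suppose that $V(x)\le\bar V$ for all $x\in[0,1]$ with $|x-\mu|\le|a|$. Then*

$$\mathbb E\exp\Big(\frac{a(X-\mu)}{\bar V}-\frac{a^2}{2\bar V}\Big)\le1.$$

*Proof.* The case $a=0$ is trivial. Replacing $X$ by $1-X$ if necessary, assume $a>0$. Let $\psi(y)=\log\mathbb Ee^{y(X-\mu)}$. Under the law tilted by $e^{yX}$, the variable $X$ has mean $\mu+\psi'(y)$ and variance $\psi''(y)$. Since $X^2\le X$, we have $0\le\psi''\le V(\mu+\psi')$.

So $\psi'$ starts at $0$ and has slope at most $\bar V$ until it reaches $a$. This cannot happen before $y=a/\bar V$, and thus $\psi'(y)\le\bar Vy$ on $[0,a/\bar V]$. Integrating gives $\psi(a/\bar V)\le a^2/(2\bar V)$. ∎

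To prove Lemma 2, let $\sigma=4\sqrt L$ and define

$$Z_t=\sum_{n<t}\sum_{i\in\tau_n}\frac{X_{n,i}-\mu_{n,i}}{\bar V_{n,i}}\,\phi_n(i),\qquad f_t(v)=\exp\Big(\langle v,Z_t\rangle-\tfrac12\|v\|_{G_t}^2\Big),$$

$$M_t=\mathbb I\{\mathcal N_{t-1}\}\int_{\|v\|_{G_t}\le\sigma}f_t(v)\,dv.$$

*$M_t$ is a supermartingale.* Suppose that $\mathcal N_t$ holds and $\|v\|_{G_t}\le\sigma$. Then $a_i=\langle v,\phi_t(i)\rangle$ satisfies $|a_i|\le h_{t,i}$, and

$$\frac{f_{t+1}(v)}{f_t(v)}=\prod_{i\in\tau_t}\exp\Big(\frac{a_i(X_{t,i}-\mu_{t,i})}{\bar V_{t,i}}-\frac{a_i^2}{2\bar V_{t,i}}\Big).$$

Take the factors in the order in which the arms are revealed. By Lemmas 1(b) and 3, each has conditional mean at most $1$, so $\mathbb E_tf_{t+1}(v)\le f_t(v)$. The indicator and the domain of integration both decrease with $t$. Hence $\mathbb E_tM_{t+1}\le M_t$.

*$M_t$ is large at the first failure.* Suppose that $\mathcal N_{t-1}$ holds and $\mathcal N_t$ fails. Put $z=G_t^{-1/2}Z_t$. From $\hat\theta_t-\theta^*=G_t^{-1}(Z_t-\gamma\theta^*)$ we get $\rho<\|z\|_2+\sqrt\gamma$, so $\|z\|_2>\sigma$. Substituting $x=G_t^{1/2}v$,

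$$M_t=(\det G_t)^{-1/2}\int_{\|x\|_2\le\sigma}e^{\langle x,z\rangle-\|x\|_2^2/2}\,dx,\qquad M_1\le\gamma^{-d/2}\operatorname{vol}\{\|x\|_2\le\sigma\}.$$

Restrict the integral to the ball of radius $\sigma/8$ centered at $\frac{7\sigma}8z/\|z\|_2$. There the exponent is at least $\frac34\sigma^2-\frac12\sigma^2=4L$. By Lemma 1(c) and $8^d\le e^{2L}$,

$$M_t/M_1\ge e^{-L}\,8^{-d}\,e^{4L}\ge e^L\ge T.$$

Ville's inequality (Ville, 1939) states that a nonnegative supermartingale with deterministic initial value $M_1>0$ ever reaches $TM_1$ with probability at most $1/T$. This proves Lemma 2. ∎

## B Proof of Corollary 1

Write $D=d\log T$. Both $\rho^2$ and $L$ are $O(D)$. Take $B=B_p$ in case (i) and $B=1\le B_p$ in case (ii). Theorem 1 gives $\mathrm{Reg}(T)=O(B_vD\sqrt T+B_vW)$, where

$$W=\sqrt B\,\min\Big\{D\sqrt{KT},\ D^{3/2}\sqrt{(D+K)/p_{\min}}\Big\}.$$

Suppose first that we are in case (i), or in case (ii) with $K\le D$. Then $K=O(D)$, and so

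$$W=O\Big(\sqrt{B_p}\,\min\big\{D\sqrt{KT},\ D^2/\sqrt{p_{\min}}\big\}\Big).$$

Bounding the minimum by the geometric mean gives (2). For (1), use the first entry if $B_pK\le1$. Otherwise use the second entry and $\sqrt{B_p}\le B_p\sqrt K$.

In case (ii) with $K>D$, we have $W=O(D^{3/2}\sqrt{K/p_{\min}})$. This gives (1) directly, and gives (2) because $\sqrt K\le(KT)^{1/4}$.

For case (iii), return to (5) and use $(p_i^\nu)^\lambda\le(p_i^\mu+\varepsilon)^2$:

$$\frac\Delta{17B_v}\overset{(a)}\le\sqrt{\sum_i(p_i^\mu)^2s_i}+\varepsilon\sqrt K\overset{(b)}\le\mathbb E_t\sqrt u+\varepsilon\sqrt K\overset{(c)}\le\sqrt{cg}+\big(\sqrt{c+K}+(c+1)\sqrt K\big)g.$$

Here (a) is the triangle inequality, and (b) is Jensen's inequality for the norm of the vector $(\mathbb I\{i\in\tau\}\sqrt{s_i})_i$. For (c), put $y=u/(c+u)$, so that $u=cy+(c+u)y^2$, and recall that $\varepsilon\le(c+1)g$. Summing as in Step 4 gives

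$$\mathrm{Reg}(T)=O\big(B_vD\sqrt T+B_v\sqrt K\,D^2\big).$$

The first term dominates when $T\ge KD^2$. ∎

## C Counterexamples to the Unrestricted Statement

Each example has an exact oracle and two actions, which are disjoint blocks of $K$ arms. The arms of a block share a feature vector, and $r(S;\mu)=a\sum_{i\in S}\mu_i$ for some $a>0$. Condition 1 is clear. By Cauchy–Schwarz, Condition 2 holds with a finite $B_1$ whenever

$$B_v^2\ge a^2\sup_{\mu,S}\sum_{i\in S}V(\mu_i)/(p_i^{\mu,S})^\lambda.$$

**Example 1 (Unbiased triggering is not enough).** Let $d=2$, $K=k^3$ and $T=k^8$, with $k$ large. The features are $e_1,e_2$. The parameter is $(\frac12,\frac12+\kappa)$ or its reversal, where $\kappa$ is a small constant times $T^{-1/2}$.

Sort the played block by outcome, breaking ties uniformly at random. Cut it into $k^2$ consecutive groups of size $k$, and trigger a uniformly random group. The reward is the number $Y$ of ones in that group. Each arm of the block is triggered with probability $k^{-2}$ whatever the outcomes, so $\mathbb E[X_i\mid i\in\tau]=\mu_i$. We may take $\lambda=1$, $B_v=\sqrt k/2$ and $B_p=1$.

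By symmetry, $Y$ carries all the information in the feedback. Let $x$ be the mean of the block and $J$ its number of ones. For $0<j<k$,

$$\Pr[Y=j]=k^{-2}\Pr[J\equiv j\bmod k]=k^{-2}\big(k^{-1}+O(e^{-k})\big),$$

because $|1-x+x\omega|^K\le e^{-k}$ for every $k$-th root of unity $\omega\ne1$. Also $\mathbb EY=kx$. So, up to total variation $O(e^{-k})$, the law of $Y$ puts mass $1/K$ on each $0<j<k$, mass $x-\frac{k-1}{2K}$ on $k$, and the rest on $0$.

For $x=\frac12$ and $x=\frac12+\kappa$, these approximating laws have relative entropy $O(\kappa^2)$ in either direction. By the chain rule and Pinsker's inequality, the two laws of the whole history are within total variation $\frac12$. A wrong action costs $k\kappa$, so every algorithm has regret at least $k\kappa T/4=\Omega(B_v\sqrt{kT})$ for one of the two parameters. But (2) is $O(B_v\sqrt T\log T)$ here.

**Example 2 (Bound (2) with large $K$ and small $B_p$).** Let $d=2$, let the features be $e_1,e_2$, and let $\theta^*$ be uniform on $\{e_1,e_2\}$. With probability $1/T$ the whole played block is triggered, and otherwise nothing is. The reward is the sum of the triggered outcomes. We may take $\lambda=1$, $B_v=\frac12\sqrt{K/T}$ and $B_p=0$.

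With probability at least $1/4$, nothing is ever observed. Every algorithm therefore has average regret at least $K/8=B_v\sqrt{KT}/4$. This contradicts (2) when $\log^2T\ll K\ll T$.

**Example 3 (Bound (1) with large $K$ and small $B_p$).** Let $d$ be large, $K=d^4$ and $\theta^*=e_d$. There are $d-1$ phases of $\ell=\lceil d^{7/2}\rceil$ rounds. The first block has feature $e_j$ in phase $j$, and the second always has feature $e_d$. The reward is $\sum_{i\in S}X_i$.

Put $p=1/(4\ell)$. With probability $p$, the whole played block is triggered. With probability $dp$, a uniformly random arm of the block is triggered, followed by the rest if its outcome is $1$. Otherwise nothing is triggered. If $x$ is the average of $\mu$ over the block, then $p_i^{\mu,S}\ge p(1+dx)\ge2p\sqrt{dx}$ and $\sum_{i\in S}V(\mu_i)\le Kx$. So we may take $\lambda=2$, $B_v=2\ell\sqrt{K/d}$ and $B_p=d/K$, and we have $p_{\min}\ge p$.

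While the first block has produced at most $d$ observations in the current phase, its upper confidence bound is $1$, since $\gamma+4d\le4\rho^2$. An oracle that breaks ties in its favor keeps choosing it. By Markov's inequality, this lasts for the whole phase with probability at least $1/2$. For every $\gamma$, the regret of VAC²-UCB is thus at least $KT/2=\Omega(B_vd^{7/2})$, whereas (1) is $O(B_vd^{13/4}\log d)$.
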